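# Portfolio optimization with constraints on wealth and allocation: a sharp test for concavification in the Black–Scholes model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an investor in a Black–Scholes market with constant coefficients. The portfolio weights must lie in a closed convex set $K$, and terminal wealth must lie between two finite positive bounds. The set $K$ contains the origin and a portfolio with positive excess return. The utility is non-decreasing and upper semi-continuous, and it is maximal only at the upper bound. We construct a classical solution of the nonlinear dual HJB equation and show that there is exactly one least favorable auxiliary market. For a non-concave utility, this market yields an optimal portfolio if and only if an explicit integral, formed from the variance of the constrained Merton portfolio, diverges. Otherwise no optimal portfolio exists ($K$ unbounded) or there is a duality gap ($K$ bounded). The five optimality conditions of Escobar-Anel, Kschonnek and Zagst are equivalent for every such utility if and only if the expected return is unbounded on $K$.

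**Keywords** Dynamic portfolio optimization · Allocation constraints · Terminal wealth constraints · Concavification · HJB · Nonlinear diffusion

**Mathematics Subject Classification** 91G10 · 49L20 · 35K59

## 1 Introduction

This paper asks when the auxiliary market method solves a finite-horizon portfolio problem with a non-concave utility. The investor trades one risk-free and $d$ risky assets, keeps the portfolio weights in a closed convex set $K$, and must finish with wealth in $[B_1,B_2]$.

The unconstrained problem is due to Merton (1971). Teplá (2001) and Donnelly et al. (2015) added bounds on terminal wealth. In complete markets, Carpenter (2000) and Reichlin (2013) treated non-concave utilities by passing to the concave envelope. For convex incentive schemes in incomplete markets, Bichuch and Sturm (2014) showed that this gives an optimizer whenever the dual optimizer has no atoms.

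Auxiliary markets for convex allocation constraints were introduced by Cvitanić and Karatzas (1992), for smooth concave utilities. Larsen and Žitković (2013) proved general existence results for non-smooth concave utilities. If $K$ is a cone, the dual HJB equation is linear, which was used by Bian et al. (2011) and Dong and Zheng (2019). Concavification preserves the value under one-sided portfolio bounds (Bian et al. 2019), but can fail under two-sided bounds (Dai et al. 2022). Qian and Yang (2023) and Gang and Kim (2026) study non-concave utilities under transaction costs.

The closest work is Escobar-Anel, Kschonnek and Zagst (2022), cited below as EKZ. Their Theorems 4.9 and 5.15 state that four conditions $(\tilde B)$–$(\tilde E)$ on an auxiliary market are equivalent and imply optimality $(\tilde A)$. They produce such a market when the coefficients are constant, $0<B_1<B_2<\infty$ and $K$ is a cone. Their Remark 5.8 leaves other convex sets open, because the HJB equation becomes nonlinear. Their argument also takes for granted that auxiliary pricing kernels have no atoms. We shall see that this can fail in the least favorable market itself, and that their Theorem 5.15 does not hold for all $K$.

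Let $a(\rho)$ be the variance rate of the $K$-constrained Merton portfolio with relative risk tolerance $\rho$. Let $m(K)$ be the supremum of the expected excess return on $K$, and put
$$A(\rho)=\int_0^\rho a(s)\frac{ds}{s},\qquad J(K)=\int_1^\infty\Big(\frac{a(\rho)}{A(\rho)}\Big)^2\frac{d\rho}{\rho}.\tag{1.1}$$
For constant coefficients, $0<B_1<B_2<\infty$, and every closed convex $K\ni0$ with $m(K)>0$, we prove the following.

- The dual HJB equation has a classical solution, and the least favorable auxiliary market exists and is unique. For concave utilities this gives a unique optimal portfolio and the converse implication $(\tilde A)\Rightarrow(\tilde B)$.
- For each non-concave utility, an auxiliary market solves the problem if and only if $J(K)=\infty$. For unbounded $K$, this is also necessary and sufficient for an optimal portfolio to exist.
- All five conditions are equivalent for every utility if and only if $m(K)=\infty$. This requirement is strictly stronger than $J(K)=\infty$.

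To our knowledge both criteria are new. Random coefficients and the cases $B_1=0$ or $B_2=\infty$ are not treated.

The proofs use a quasilinear equation for the risk tolerance. Related transformations of HJB equations appear in Kilianová and Ševčovič (2013) and Miao (2026). The function $A$ is a pressure variable, a device from the theory of nonlinear diffusion (Vázquez 2007). Our key estimate is that $A(\rho)$ has exact order $1/(T-t)$ wherever the concave envelope is affine.

Section 2 sets up the problem, and Sect. 3 studies $m(K)$ and $J(K)$. Section 4 solves the dual problem. Section 5 contains the main result, Theorem 5.2, and Sect. 6 concludes. The longer proofs are in Appendix A.

## 2 The portfolio optimization problem and its auxiliary markets

Let $W$ be a $d$-dimensional Wiener process on $(\Omega,\mathcal F_T,Q)$ with augmented natural filtration $(\mathcal F_t)_{t\le T}$. The interest rate $r$, the drift $\mu$ and the invertible volatility matrix $\sigma$ are constant.

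Multiplying wealth by $e^{r(T-t)}$ replaces $(r,\mu,v_0)$ by $(0,\mu-r\mathbb 1,v_0e^{rT})$. It leaves terminal wealth unchanged and rescales terminal pricing kernels by a constant. **We therefore take $r=0$**, and write $\gamma=\sigma^{-1}\mu$ and $\Gamma=\|\gamma\|$.

Let $\Lambda$ be the set of progressively measurable $\pi$ with $\int_0^T\|\pi\|^2dt<\infty$ a.s. Processes that agree $dt\otimes Q$-a.e. are identified. Wealth satisfies
$$dV^\pi=V^\pi(\mu'\pi\,dt+\pi'\sigma\,dW),\qquad V^\pi(0)=v_0.$$
We call $\pi\in\Lambda$ *admissible* if it is $K$-valued and $B_1\le V^\pi(T)\le B_2$. The problem is
$$(\mathbf P)\qquad \Phi=\sup_{\pi\text{ admissible}}\mathbb E[U(V^\pi(T))].$$
The following is assumed throughout.

**Assumption 2.1**

(i) $K\subset\mathbb R^d$ is closed and convex, $0\in K$, and $m(K):=\sup_{\pi\in K}\mu'\pi>0$.

(ii) $0<B_1<v_0<B_2<\infty$.

(iii) $U:[B_1,B_2]\to\mathbb R$ is upper semi-continuous and non-decreasing, and $U(x)<U(B_2)$ for $x<B_2$.

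The only requirement not made in Sect. 5 of EKZ is $m(K)>0$. It excludes markets in which no permitted portfolio earns a positive risk premium.

Let $\hat U$ be the smallest concave majorant of $U$ on $[B_1,B_2]$, and let $\hat\Phi$ be the value of $(\mathbf P)$ for $\hat U$. We recall some standard facts (compare Reichlin 2013, Lemma 2.8). The function $\hat U$ is continuous and strictly increasing. The set $\{U<\hat U\}$ is an open subset of $(B_1,B_2)$, and $\hat U$ is affine on each of its components.

The capped Legendre–Fenchel transform of EKZ is
$$U^*(y)=\max_{B_1\le x\le B_2}(U(x)-xy)=\max_{B_1\le x\le B_2}(\hat U(x)-xy),\qquad y>0.$$
The maximizers on the right form an interval $[\mathcal I(y),\mathcal I(y-)]$, at whose endpoints $U=\hat U$. Here $\mathcal I$ is non-increasing and right-continuous, $\mathcal I(0+)=B_2$, $\mathcal I(\infty)=B_1$, and $(U^*)'=-\mathcal I$ a.e. We call a non-empty interval $(\mathcal I(y),\mathcal I(y-))$ a *gap*. Every point of $\{U<\hat U\}$ lies in a gap.

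Put $\delta(\nu)=\sup_{\pi\in K}(-\nu'\pi)$, $X_K=\{\delta<\infty\}$ and $\gamma_\nu=\gamma+\sigma^{-1}\nu$. Let $\mathcal D$ consist of the progressively measurable $\lambda$ with $\mathbb E\int_0^T(\|\lambda\|^2+\delta(\lambda))dt<\infty$. In the auxiliary market of $\lambda\in\mathcal D$, wealth and pricing kernel are
$$V_\lambda^\pi(t)=V^\pi(t)\,e^{\int_0^t(\delta(\lambda)+\lambda'\pi)ds},\qquad \tilde Z_\lambda(t)=e^{-\int_0^t(\delta(\lambda)+\frac12\|\gamma_\lambda\|^2)ds-\int_0^t\gamma_\lambda'dW}.$$
Their product is a positive local martingale. Hence
$$V^\pi\tilde Z_\lambda\ \text{ is a supermartingale for every $K$-valued }\pi\in\Lambda.\tag{2.1}$$
The auxiliary problem is
$$(\tilde{\mathbf P}_\lambda)\qquad\tilde\Phi_\lambda=\sup\big\{\mathbb E[U(V^\pi_\lambda(T)\wedge B_2)]:\ \pi\in\Lambda,\ V^\pi_\lambda(T)\ge B_1\big\}.$$

Set $H_\lambda(y)=\mathbb E[\tilde Z_\lambda(T)\mathcal I(y\tilde Z_\lambda(T))]$. For admissible $\pi$ and $\lambda\in\mathcal D$, the conditions of EKZ are as follows.

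- $(\tilde A)$ $\pi$ is optimal for $(\mathbf P)$.
- $(\tilde B)$ $\pi$ is optimal for $(\tilde{\mathbf P}_\lambda)$, and $\delta(\lambda)+\lambda'\pi=0$ a.e.
- $(\tilde C)$ $\tilde\Phi_\lambda\le\tilde\Phi_\nu$ for all $\nu\in\mathcal D$.
- $(\tilde D)$ There is $y$ with $H_\lambda(y)=v_0$ and $\mathbb E[U^*(y\tilde Z_\lambda(T))]\le\mathbb E[U^*(y\tilde Z_\nu(T))]$ for all $\nu\in\mathcal D$.
- $(\tilde E)$ There is $y$ with $H_\lambda(y)=v_0$ and $\mathbb E[\mathcal I(y\tilde Z_\lambda(T))\tilde Z_\nu(T)]\le v_0$ for all $\nu\in\mathcal D$.

We have made the solvability of $H_\lambda(y)=v_0$ explicit, since $H_\lambda$ may jump. The next lemma is the complete-market result of Reichlin (2013), adapted to the bounds.

**Lemma 2.2** *For $\lambda\in\mathcal D$,*
$$\tilde\Phi_\lambda=\inf_{y>0}\big(\mathbb E[U^*(y\tilde Z_\lambda(T))]+yv_0\big).$$
*The infimum is attained if $\tilde\Phi_\lambda<U(B_2)$. Any $y$ with $H_\lambda(y)=v_0$ attains it.*

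**Proof** Write $\zeta=\tilde Z_\lambda(T)$. The inequality "$\le$" follows from $U(x\wedge B_2)\le U^*(y)+xy$ for $x\geq B_1$. By martingale representation, every claim $D\ge B_1$ with $\mathbb E[\zeta D]=v_0$ is attainable.

If $v_0\ge B_2\mathbb E\zeta$, a constant claim and the limit $y\downarrow0$ show that both sides equal $U(B_2)$. Otherwise $B_1\mathbb E\zeta<v_0<B_2\mathbb E\zeta$, so some $y$ satisfies $H_\lambda(y)\le v_0\le H_\lambda(y-)$. Take any such $y$. As $Q$ is atomless, there is an event $E$ for which
$$D=\mathcal I(y\zeta-)1_E+\mathcal I(y\zeta)1_{E^c}$$
costs $v_0$. This claim satisfies $U(D)=U^*(y\zeta)+y\zeta D$, which gives equality. Whenever $H_\lambda(y)=v_0$, the same argument applies with $E=\emptyset$. □

## 3 The constrained Merton portfolio

For $\rho>0$ define
$$f(\rho)=\max_{\pi\in K}\Big(\mu'\pi-\frac{\|\sigma'\pi\|^2}{2\rho}\Big),$$
and let $\pi_\rho$ be the maximizer. Then $p(\rho)=\sigma'\pi_\rho$ is the projection of $\rho\gamma$ onto $\sigma'K$. Put
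$$a(\rho)=\|p(\rho)\|^2,\qquad\theta(\rho)=p(\rho)/\rho,\qquad\lambda_\rho=\sigma(\theta(\rho)-\gamma),\qquad b(\rho)=\delta(\lambda_\rho),$$
and define $A$ and $J(K)$ by (1.1).

**Lemma 3.1**

(i) *We have $\delta(\lambda_\rho)+\lambda_\rho'\pi_\rho=0$. Moreover $f(\rho)=\min_{\nu\in X_K}\big(\tfrac\rho2\|\gamma_\nu\|^2+\delta(\nu)\big)$, with minimizer $\lambda_\rho$.*

(ii) *The function $a$ is positive and non-decreasing, while $a/\rho^2$ is non-increasing and at most $\Gamma^2$. Also $f(0+)=0$, $f(\infty)=m(K)$, $f'=a/(2\rho^2)$ and $b=f-\rho f'$.*

(iii) *We have $a\le2A$ and $0\le b\le f\le\Gamma\sqrt{2A}$.*

(iv) *$A$ is an increasing bijection of $(0,\infty)$. For any $c,\tau_0>0$, the integral $\int_0^{\tau_0}a(A^{-1}(c/\tau))\,d\tau$ diverges if and only if $J(K)=\infty$.*

**Proof** (i) The projection inequality says that $p$ maximizes $\tilde p\mapsto(\gamma-\theta)'\tilde p$ on $\sigma'K$. This is the first identity. For $\nu\in X_K$,
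$$\tfrac\rho2\|\gamma_\nu\|^2+\delta(\nu)\ge\tfrac\rho2\|\gamma_\nu\|^2+(\gamma-\gamma_\nu)'p\ge\gamma'p-\tfrac{a}{2\rho}=f,$$
with equality for $\nu=\lambda_\rho$.

(ii) Projections are 1-Lipschitz, so $p$ is Lipschitz and $a\le\Gamma^2\rho^2$. The envelope theorem gives $f'$, and then (i) gives $b$. The limits of $f$ follow from its definition. Since $m(K)>0$, we have $f>0$ and hence $a>0$. By (i), $f$ is concave, so $a/\rho^2$ is non-increasing. The map $s\mapsto f(1/s)$ is convex with derivative $-a(1/s)/2$, so $a$ is non-decreasing.

(iii) For $s\le\rho$ we have $a(\rho)s^2/\rho^2\le a(s)\le\min(\Gamma^2s^2,a(\rho))$. Integration gives $A\ge a/2$ and $f\le\Gamma\sqrt a$. Concavity gives $b\geq 0$.

(iv) The first claim follows from (ii). For the second, substitute $\tau=c/A(\rho)$. □

**Lemma 3.2** *If $m(K)=\infty$, then $J(K)=\infty$. If $\mu'\pi$ has a maximum on $K$, then $J(K)<\infty$. For semialgebraic $K$, the converse of the second statement also holds.*

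**Proof** Suppose $J=J(K)<\infty$. Since $d\log A=(a/A)\,d\log\rho$, the Cauchy–Schwarz inequality gives
$$a(\rho)\le2A(\rho)\le2A(1)e^{\sqrt{J\log\rho}},\qquad\rho\ge1.\tag{3.1}$$
Hence $m(K)=\int_0^\infty a/(2\rho^2)\,d\rho<\infty$.

If $\bar\pi$ maximizes $\mu'\pi$, comparison with $\pi_\rho$ gives $a\le\|\sigma'\bar\pi\|^2$. So $J<\infty$ by Lemma 3.1(iv).

If $K$ is semialgebraic, so is $a$, and thus $a(\rho)\sim c\rho^k$ as $\rho\to\infty$ for some $c>0$ and $k\ge0$ (Bochnak et al. 1998). When $J<\infty$, (3.1) forces $k=0$. Then $\pi_\rho$ is bounded, and its limit points as $\rho\to\infty$ maximize $\mu'\pi$. □

## 4 The dual optimization problem

### 4.1 A classical solution of the HJB equation

The dual HJB equation, (5.1) in EKZ, is
$$G_t+\inf_{\nu\in X_K}\Big(-\delta(\nu)yG_y+\tfrac12\|\gamma_\nu\|^2y^2G_{yy}\Big)=0,\qquad G(T,\cdot)=U^*.\tag{4.1}$$
With $\tau=T-t$ and $q=\log y$, write
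$$x(\tau,q)=-G_y(T-\tau,e^q),\qquad z=\log x,\qquad\rho=-z_q .$$
These functions represent wealth, log-wealth and relative risk tolerance.

**Theorem 4.1** *Equation (4.1) has a solution $G$ that is continuous on $(-\infty,T]\times(0,\infty)$, is $C^{1,2}$ for $t<T$, and has the following properties.*

(i) *We have $z\in C^{1,2}((0,\infty)\times\mathbb R)$, $\rho>0$, and*
$$G_t=-yxf(\rho),\qquad z_\tau=f'(\rho)z_{qq}+(\rho-1)f(\rho).\tag{4.2}$$
*Each $x(\tau,\cdot)$ maps $\mathbb R$ onto $(B_1,B_2)$. As $\tau\downarrow0$, $x(\tau,q)\to\mathcal I(e^q)$ whenever $\mathcal I$ is continuous at $e^q$.*

(ii) *For all $\tau>0$ and $q\in\mathbb R$,*
$$A(\rho)\le\frac{2(B_2-x)}{\tau x}.\tag{4.3}$$

(iii) *For every compact subset $\mathcal C$ of a gap there is $c>0$ such that*
$$A(\rho)\ge c/\tau\qquad\text{whenever }\tau\le T\text{ and }x(\tau,q)\in\mathcal C.\tag{4.4}$$

**Proof** See Appendix A. □

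In particular, $G(t,\cdot)$ is strictly convex for $t<T$. By (4.3) and Lemma 3.1(iii), there is a constant $C$ with
$$b(\rho)\le f(\rho)\le C/\sqrt\tau,\qquad0\le G-U^*\le2Cy\sqrt\tau.\tag{4.5}$$

### 4.2 Verification and uniqueness

For $t\in[0,T)$ and $y>0$, let $Y=Y^{t,y}$ solve
$$dY=-Y\big(b(R)\,ds+\theta(R)'dW\big),\qquad R(s)=\rho(T-s,\log Y(s)),\qquad Y(t)=y.\tag{4.6}$$
Put $X(s)=X^{t,y}(s)=x(T-s,\log Y(s))$. Define $\lambda^{t,y}=\lambda_R$ and $\pi^{t,y}=\pi_R$ on $[t,T)$, and set both to zero before $t$.

**Lemma 4.2** *Equation (4.6) has a unique strong solution. Both $X$ and $Y$ extend to positive continuous processes on $[t,T]$, and the following hold.*

(i) *$\lambda^{t,y}$ is bounded and lies in $\mathcal D$. The process $\pi^{t,y}$ lies in $\Lambda$, and $X$ follows its wealth equation.*

(ii) *$XY$ and $G(\cdot,Y)$ are martingales on $[t,T]$, and $\mathcal I(Y(T))\le X(T)\le\mathcal I(Y(T)-)$. Consequently*
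$$\mathbb E[\hat U(X(T))\mid\mathcal F_t]=G(t,y)-yG_y(t,y).\tag{4.7}$$

(iii) *$N=XYf(R)$ is a martingale on $[t,T)$.*

(iv) *For $t<s<T$, the law of $X(s)$ charges every non-empty open subinterval of $(B_1,B_2)$.*

**Proof** See Appendix A. □

Let $y^*$ be the unique minimizer of $G(0,y)+yv_0$, so that $x(T,\log y^*)=v_0$. Write $X^*,Y^*,R^*,\pi^*,\lambda^*$ for the processes started at $(0,y^*)$. Then $\pi^*$ is admissible, $X^*=V^{\pi^*}$ and $Y^*=y^*\tilde Z_{\lambda^*}$.

**Theorem 4.3** (Verification Theorem)

(i) *For $y>0$ and $\nu\in\mathcal D$ we have $\mathbb E[U^*(y\tilde Z_\nu(T))]\ge G(0,y)$, with equality if and only if $\nu=\lambda^{0,y}$.*

(ii) *We have $\hat\Phi=G(0,y^*)+y^*v_0<U(B_2)$, and $\pi^*$ is the unique optimal portfolio for $\hat U$. If $\pi_n$ is a maximizing sequence for $\hat U$, then $V^{\pi_n}(t)\to X^*(t)$ in probability for each $t<T$.*

**Proof** (i) Put $\bar Y=y\tilde Z_\nu$ and fix $t<T$. For $\eta>0$, apply (2.1) and (4.7) to $X^{t,\eta}$:
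$$\mathbb E[U^*(\bar Y(T))\mid\mathcal F_t]\ge\mathbb E[\hat U(X^{t,\eta}(T))-X^{t,\eta}(T)\bar Y(T)\mid\mathcal F_t]\ge G(t,\eta)+G_y(t,\eta)(\bar Y(t)-\eta).$$
The supremum of the right side over rational $\eta$ is $G(t,\bar Y(t))$. With $(X,Y)$ started at $(0,y)$, it follows that
$$\mathbb E[U^*(\bar Y(T))]\ge\mathbb E[G(t,\bar Y(t))]\ge\mathbb E\big[G(t,Y(t))-X(t)(\bar Y(t)-Y(t))\big]\ge G(0,y).$$
By strict convexity, equality forces $\bar Y(t)=Y(t)$ for every $t<T$, hence $\nu=\lambda^{0,y}$. For this $\nu$, equality holds by Lemma 4.2(ii).

(ii) Put $u(t,v)=\inf_{\eta>0}(G(t,\eta)+\eta v)$, and let $V$ be an admissible wealth process. The inequality $\hat U(V(T))\le U^*(Y^{t,\eta}(T))+V(T)Y^{t,\eta}(T)$ gives
$$\mathbb E[\hat U(V(T))\mid\mathcal F_t]\le G(t,\eta)+\eta V(t).$$
Minimizing over rational $\eta$, we obtain
$$\mathbb E[\hat U(V(T))]\le\mathbb E[u(t,V(t))]\le\mathbb E[G(t,Y^*(t))+Y^*(t)V(t)]\le G(0,y^*)+y^*v_0 .$$
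By (4.7), $\pi^*$ attains this bound. The bound is below $U(B_2)$, because $G(0,y)+yv_0$ is strictly convex and tends to $U(B_2)$ as $y\downarrow0$.

The function $\Delta(v)=G(t,Y^*(t))+Y^*(t)v-u(t,v)$ is convex and non-negative, and it vanishes only at $v=X^*(t)$. Along a maximizing sequence, $\mathbb E[\Delta(V^{\pi_n}(t))]\to0$. This proves the convergence. Constant sequences give uniqueness. □

## 5 Solving the fully constrained portfolio optimization problem

### 5.1 The least favorable market and concave utility functions

**Theorem 5.1** *The process $\lambda^*$ is the only element of $\mathcal D$ that satisfies $(\tilde C)$, and $\tilde\Phi_{\lambda^*}=\hat\Phi$. A pair $(\pi,\lambda)$ satisfies $(\tilde B)$ if and only if $(\pi,\lambda)=(\pi^*,\lambda^*)$ and*
$$U(X^*(T))=\hat U(X^*(T))\quad\text{a.s.}\tag{5.1}$$
*Under (5.1), $\Phi=\hat\Phi$ and $\pi^*$ is the only portfolio that satisfies $(\tilde A)$.*

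**Proof** By Lemma 2.2 and Theorem 4.3, $\tilde\Phi_\nu\ge\hat\Phi$ for all $\nu$, with equality for $\lambda^*$. If $\tilde\Phi_\nu=\hat\Phi<U(B_2)$, the infimum in Lemma 2.2 is attained at some $y$. Then
$$\hat\Phi\le G(0,y)+yv_0\le\mathbb E[U^*(y\tilde Z_\nu(T))]+yv_0=\hat\Phi,\tag{5.2}$$
so $y=y^*$ and $\nu=\lambda^*$.

Under $(\tilde B)$ we have $V^\pi_\lambda=V^\pi$, and therefore
$$\tilde\Phi_\lambda=\mathbb E[U(V^\pi(T))]\le\mathbb E[\hat U(V^\pi(T))]\le\hat\Phi\le\tilde\Phi_\lambda.$$
This forces $\pi=\pi^*$, $\lambda=\lambda^*$ and (5.1).

Conversely, (5.1) gives $\mathbb E[U(X^*(T))]=\hat\Phi=\tilde\Phi_{\lambda^*}$. Together with Lemma 3.1(i), this yields $(\tilde B)$ and $\Phi=\hat\Phi$. Any optimizer for $U$ is then an optimizer for $\hat U$, so it equals $\pi^*$. □

For concave $U$, (5.1) is automatic. In that case $(\tilde A)$ holds for $\pi$ exactly when $(\tilde B)$ holds for $(\pi,\lambda^*)$, with no further condition on $K$.

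### 5.2 Not necessarily concave utility functions

**Theorem 5.2** (Main Theorem) *Let the coefficients be constant and let Assumption 2.1 hold.*

(i) *If $J(K)=\infty$, then $X^*(T)$ a.s. lies in no gap. The pair $(\pi^*,\lambda^*)$ satisfies $(\tilde B)$, and $\pi^*$ is the unique solution of $(\mathbf P)$.*

(ii) *If $J(K)<\infty$ and $U$ is not concave, then no pair satisfies $(\tilde B)$. If $K$ is unbounded, then $\Phi=\hat\Phi$ and $(\mathbf P)$ has no solution. If $K$ is bounded, then $\Phi<\hat\Phi=\min_{\lambda\in\mathcal D}\tilde\Phi_\lambda$.*

(iii) *If $m(K)=\infty$, then $\tilde Z_{\lambda^*}(T)$ has no atoms and $X^*(T)=\mathcal I(y^*\tilde Z_{\lambda^*}(T))$. All five conditions are equivalent in the following sense: $(\tilde A)$ holds exactly for $\pi^*$, $(\tilde B)$ exactly for $(\pi^*,\lambda^*)$, and each of $(\tilde C)$, $(\tilde D)$, $(\tilde E)$ exactly for $\lambda^*$.*

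(iv) *If $m(K)<\infty$ and $\hat U$ is affine with slope $y_0$, then*
$$Q\big(Y^*(T)=y_0,\ X^*(T)>\mathcal I(y_0)\big)>0,$$
*and $H_{\lambda^*}(y)=v_0$ has no solution. Thus $\lambda^*$ satisfies $(\tilde C)$ but neither $(\tilde D)$ nor $(\tilde E)$.*

**Proof** See Appendix A. □

Neither criterion depends on $U$, $T$, $v_0$, $B_1$ or $B_2$. Part (iv) applies, for instance, to the goal-reaching utility $1_{\{x=B_2\}}$. Combining the theorem with Lemma 3.2 gives the following.

**Corollary 5.3** *Let $K$ be unbounded and $U$ non-concave. Then $(\mathbf P)$ has a solution if and only if $J(K)=\infty$. For semialgebraic $K$, this holds if and only if $\mu'\pi$ has no maximum on $K$.*

**Remark 5.4** A cone with $m(K)>0$ has $m(K)=\infty$. Part (iii) therefore extends Corollary 5.16 of EKZ for such cones.

Since $\hat\Phi<U(B_2)$, we have $v_0=\mathbb E[X^*(T)\tilde Z_{\lambda^*}(T)]<B_2\mathbb E[\tilde Z_{\lambda^*}(T)]$, so $\lambda^*$ lies in their class $\mathcal D'$. Hence part (ii) gives counterexamples to $(\tilde C)\Rightarrow(\tilde B)$ in their Theorem 5.15, and part (iv) gives counterexamples to the continuity claim in their Lemma 4.4.

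**Example 5.5** (One-sided bounds) Let $d=1$ and $\mu>0$. The short-selling limit $K=[-1,\infty)$ falls under (iii). The no-borrowing constraint $K=(-\infty,1]$ falls under (ii), so no non-concave utility has an optimal portfolio.

**Example 5.6** (Both thresholds) Let $d=2$, $\mu=(0,1)'$, and let $\sigma$ be the identity. For $\kappa>0$ put
$$K_\kappa=\{\pi:\pi_1\ge0,\ \pi_2\le h(\pi_1)\},\qquad h(s)=\int_0^se^{-(\log(1+u))^\kappa}du.$$
Then $m(K_\kappa)=\infty$ if and only if $\kappa\le1$, and $J(K_\kappa)=\infty$ if and only if $\kappa\le2$.

**Proof** We have $m(K_\kappa)=h(\infty)$, which gives the first claim. By Lemma 3.2 it remains to consider $\kappa>1$. The projection of $(0,\rho)$ onto $K_\kappa$ is $(s,h(s))$, where $\rho=h(s)+s/h'(s)$. As $s\to\infty$,
$$\frac{d\log\rho}{ds}\sim\frac{\kappa(\log s)^{\kappa-1}}{s},\qquad a\sim s^2,\qquad A\sim\frac\kappa2s^2(\log s)^{\kappa-1}.$$
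So $J(K_\kappa)$ diverges exactly when $\int^\infty s^{-1}(\log s)^{1-\kappa}ds$ does. □

For $1<\kappa\le2$, the goal-reaching problem thus has a unique solution for every $v_0\in(B_1,B_2)$, although the dual optimizer has an atom at the kink of $U^*$.

## 6 Conclusion

With constant coefficients and under Assumption 2.1, the least favorable auxiliary market always exists and comes from a classical solution of the dual HJB equation. It solves a non-concave problem exactly when $J(K)=\infty$. The usual formula for terminal wealth, and the equivalence of all five optimality conditions, hold for every utility exactly when $m(K)=\infty$. We have not determined the corresponding criteria for random coefficients or without the two wealth bounds.

## Appendix A

We use three classical results on parabolic equations.

**(F1)** Let $f,g\in C^\infty(\mathbb R)$, with $f'$ between two positive constants. Let $\rho_0>0$ be bounded, with bounded derivatives of all orders. Then $\rho_\tau=f(\rho)_{qq}+g(\rho)_q$, $\rho(0,\cdot)=\rho_0$, has a smooth positive solution on $[0,\infty)\times\mathbb R$. The solution and its derivatives are bounded on bounded time intervals (Ladyženskaja et al. 1968, Chap. IV and Chap. V, §8, with the strong maximum principle).

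**(F2)** Let $u\ge0$ be a bounded solution of $u_\tau=(\alpha u_q+\beta u)_q$ on an open strip, with $c\le\alpha\le1/c$ and $|\beta|\le1/c$. On compact subsets, $u$ satisfies Hölder estimates depending only on $c$, $\sup u$ and the sets involved. For $s<\tau$ we have $u(s,q')\le Cu(\tau,q)$, with $C$ depending only on $c$, the strip and the two points (Aronson and Serrin 1967).

**(F3)** Let $u_\tau=\alpha u_{qq}+\beta$ with $\alpha\ge c>0$. Bounds on $|u|$ and on the parabolic Hölder norms of $\alpha,\beta$ give interior Hölder bounds on $u_\tau,u_q,u_{qq}$ (Ladyženskaja et al. 1968, Chap. IV).

### Proof of Theorem 4.1

*Step 1: Approximation.* By Lemma 3.1(ii), the function $\ell(s)=\log(2f'(e^s))$ is non-increasing, 2-Lipschitz and at most $\log\Gamma^2$. Extend its restriction to $[-n,n]$ by constants and mollify with a kernel supported in $[-1/n,1/n]$. Call the result $\ell_n$.

Define $f_n(0)=0$ and $f_n'(\rho)=\frac12e^{\ell_n(\log\rho)}$, and extend $f_n$ linearly to $\rho<0$. Put
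$$a_n=2\rho^2f_n',\qquad b_n=f_n-\rho f_n',\qquad A_n(\rho)=\int_0^\rho a_n(s)\frac{ds}s,\qquad g_n=(1-\rho)f_n.$$
Then $a_n$ is non-decreasing, and $a_n/\rho^2\le\Gamma^2$ is non-increasing. So Lemma 3.1(iii) holds for these functions, with the same proof. Moreover $f_n\to f$ and $A_n\to A$ locally uniformly on $[0,\infty)$. On compact subsets of $(0,\infty)$, the $f_n'$ are equi-Lipschitz and converge to $f'$.

Let $z_0(q)=\log\mathcal I(e^q)$, and let $z_{0,n}$ be its convolution with the centered normal density of variance $n^{-2}$. Let $\rho_n$ be given by (F1) for $f_n,g_n$ and the initial value $-z_{0,n}'>0$. Define
$$z_n(\tau,\cdot)=z_{0,n}-\int_0^\tau\big(f_n(\rho_n)_q+g_n(\rho_n)\big)ds .$$
Then $\partial_qz_n=-\rho_n$. With $\beta_n=g_n(\rho_n)/\rho_n$, we have
$$\partial_\tau z_n=f_n'(\rho_n)\partial_{qq}z_n-g_n(\rho_n)=f_n'(\rho_n)\partial_{qq}z_n+\beta_n\partial_qz_n.\tag{A.1}$$

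Fix $n$ and a bounded time interval. The last form of (A.1) is a linear equation with bounded Lipschitz coefficients. By the Feynman–Kac formula, $z_n(\tau,q)=\mathbb E[z_{0,n}(q+\xi)]$, where $\mathbb E\xi^2$ is bounded uniformly in $(\tau,q)$. Hence $z_n\to\log B_2$ as $q\to-\infty$ and $z_n\to\log B_1$ as $q\to\infty$, uniformly in $\tau$. Since $\partial_q\rho_n$ is bounded, also $\rho_n\to0$ as $|q|\to\infty$, uniformly in $\tau$.

We may therefore use $z$ as the space variable and define $w_n$ by
$$w_n(\tau,z_n(\tau,q))=A_n(\rho_n(\tau,q)).$$
This function is smooth and positive for $\log B_1<z<\log B_2$. It extends continuously by zero to the two lateral boundaries.

*Step 2: The pressure equation.* We drop the index $n$ in Steps 2 and 3. Put $F=f(\rho)_q+g(\rho)$. At fixed $q$ we have $z_\tau=-F$ and $\rho_\tau=F_q$. Since $\partial_q=-\rho\,\partial_z$, the time derivative at fixed $z$ is
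$$\rho_\tau=-\rho F_z+\rho_zF=\rho^2\Big(f(\rho)_z-\frac{g(\rho)}\rho\Big)_z=\rho^2f(\rho)_{zz}+\Big(b+\frac a2\Big)\rho_z .$$
Multiply by $A'=a/\rho$ and use $f(\rho)_z=w_z/(2\rho)$. This gives
$$w_\tau=\frac a2(w_{zz}+w_z)-\frac12w_z^2+b\,w_z,\qquad0\le\frac a2\le w,\quad0\le b\le\Gamma\sqrt{2w}.\tag{A.2}$$

*Step 3: Upper bound.* For $B>B_2$ let $\bar w=2(Be^{-z}-1)/\tau$. Then $w<\bar w$ for small $\tau$ and on the lateral boundaries. At a first contact point we would have
$$w_z=\bar w_z<0,\qquad w_{zz}+w_z\le\bar w_{zz}+\bar w_z=0,\qquad w_\tau\ge-\bar w/\tau.$$
Then (A.2) gives $\frac12\bar w_z^2\le\bar w/\tau$. With $\xi=Be^{-z}$ this reads $\xi^2\le\xi-1$, which is impossible. Letting $B\downarrow B_2$ and writing $x_n=e^{z_n}$, we obtain
$$A_n(\rho_n)\le\frac{2(B_2-x_n)}{\tau x_n}.\tag{A.3}$$

*Step 4: Lower bound.* Let $z_0(q_0)<z_-<z_+<z_0(q_0-)$. Put $L=z_+-z_-$ and $\varphi(z)=(z-z_-)^2(z_+-z)^2$. On $[z_-,z_+]$ we have $(\varphi')^2\le4L^2\varphi$ and $\varphi''+\varphi'\ge-C_0$ for some $C_0>0$. Choose $\varepsilon>0$ with
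$$(C_0+2L^2)\varepsilon+2\Gamma L\sqrt{2\varepsilon(T+1)}<1.\tag{A.4}$$

We first show that $w_n(0,\cdot)\to\infty$ uniformly on $[z_-,z_+]$. Let $\mathcal N$ be the standard normal distribution function. For fixed $k$,
$$z_{0,n}(q_0+k/n)\to z_0(q_0-)(1-\mathcal N(k))+z_0(q_0)\mathcal N(k).$$
So there is $k>0$ such that, for large $n$, $z_{0,n}(q)\in[z_-,z_+]$ implies $|q-q_0|\le k/n$. For such $q$, the jump at $q_0$ alone gives $\rho_n(0,q)\ge Ln\mathcal N'(k)$. The claim follows because $A_n\to A$ and $A(\infty)=\infty$.

Fix $\eta\in(0,1]$ and put $s=\tau+\eta$ and $\underline w=\varepsilon\varphi/s$. For large $n$, we have $w_n>\underline w$ at $\tau=0$ and at $z=z_\pm$. Suppose there is a first contact point with $\tau\le T$. Using (A.2) and $\underline w_z^2\le4L^2\varepsilon\underline w/s$, we find at that point
$$-\frac{\underline w}s\ge\partial_\tau w_n\ge-\frac{\underline w}s\Big(C_0\varepsilon+2L^2\varepsilon+2\Gamma L\sqrt{2\varepsilon s}\Big).$$
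This contradicts (A.4). Hence, for all large $n$,
$$w_n\ge\frac{\varepsilon\varphi}{\tau+\eta}\qquad\text{on }[0,T]\times[z_-,z_+].\tag{A.5}$$

*Step 5: Passage to the limit.* Fix $\tau_0>0$ and choose $M$ with $A(M)>2B_2/(B_1\tau_0)$. By (A.3), $\rho_n\le M$ for $\tau\ge\tau_0$ and large $n$. In this region $f'(M)/2\le f_n'(\rho_n)\le\Gamma^2/2$ and $|\beta_n|\le(1+M)\Gamma^2/2$. Thus (F2) applies, uniformly in large $n$, to
$$\partial_\tau\rho_n=\big(f_n'(\rho_n)\partial_q\rho_n+\beta_n\rho_n\big)_q.$$

By (A.1), $\partial_\tau x_n=-(1+\partial_q)(x_nf_n(\rho_n))$. So for $\chi\in C_c^\infty(\mathbb R)$,
$$\int(x_n(\tau,q)-x_n(0,q))\chi\,dq=\int_0^\tau\!\!\int x_nf_n(\rho_n)(\chi'-\chi)\,dq\,ds.\tag{A.6}$$
At every time we also have
$$\int x_nf_n(\rho_n)\,dq\le\frac{\Gamma^2}2\int x_n\rho_n\,dq=\frac{\Gamma^2}2(B_2-B_1).\tag{A.7}$$
For $\tau\ge\tau_0$, the $x_n$ are equi-Lipschitz in $q$. By (A.6) and (A.7), their convolutions in $q$ with any fixed test function are equi-Lipschitz in $\tau$. So they are equicontinuous.

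Along a subsequence, $x_n\to x$ and $\rho_n\to\rho$ locally uniformly on $(0,\infty)\times\mathbb R$, with $x_q=-\rho x$. The bound (A.7) persists in the limit. So does (A.6), by dominated convergence, with $x(0,q)=\mathcal I(e^q)$.

It follows that $x(\tau,\cdot)\to x(0,\cdot)$ weakly as $\tau\downarrow0$. By monotonicity, the convergence holds at every continuity point. Next, translate $\chi$ to $\pm\infty$ in the limit of (A.6). The right side tends to zero by dominated convergence, so $x(\tau,-\infty)=B_2$ and $x(\tau,\infty)=B_1$.

In particular, $\rho(s,\cdot)\not\equiv0$ for each $s>0$. The Harnack inequality in (F2) passes to the limit and gives $\rho>0$ everywhere. On compact sets, the $\rho_n$ therefore stay in a compact subset of $(0,\infty)$, and $f_n'(\rho_n)$ and $g_n(\rho_n)$ are uniformly Hölder. By (F3) and (A.1), $z=\log x$ is $C^{1,2}$ and satisfies the second equation in (4.2).

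Finally, (A.3) gives (4.3). Letting $n\to\infty$ and then $\eta\downarrow0$ in (A.5) gives (4.4), if $z_\pm$ are chosen with $\log\mathcal C\subset(z_-,z_+)$.

*Step 6: Construction of $G$.* Define
$$G(T-\tau,y)=U^*(y)+y\int_0^\tau(xf(\rho))(s,\log y)\,ds.$$
The integrand is at most $C/\sqrt s$, by (4.3) and Lemma 3.1(iii). So $G$ is continuous up to $T$, and $G_t=-yxf(\rho)$. Since $\partial_y(yxf(\rho))=-x_\tau$ and $(U^*)'=-\mathcal I$ a.e., we get
$$G(T-\tau,y_2)-G(T-\tau,y_1)=-\int_{y_1}^{y_2}x(\tau,\log y)\,dy.$$
Thus $G_y=-x$ and $yG_{yy}=\rho x$. By Lemma 3.1(i), the infimum in (4.1) equals $yxf(\rho)$ and is attained at $\lambda_\rho$. This proves (4.1). □

### Proof of Lemma 4.2

The equation for $\log Y$ has continuous coefficients that are locally Lipschitz in the state. Moreover $\|\theta\|\le\Gamma$, and $0\le b(R(s))\le C/\sqrt{T-s}$ by (4.5). So it has a unique strong solution, which converges at $T$. These bounds also show that $\lambda^{t,y}$ is bounded and lies in $\mathcal D$, and that $\sup_sY(s)$ is square integrable.

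(i) We have $\|\theta\|^2/2=f'$. By Itô's formula and (4.2), $\log X$ has diffusion term $p(R)'dW$ and drift
$$(1-R)f+Rb+Rf'=f+Rf'-\frac a2=\gamma'p-\frac a2 .$$
This is the wealth equation for $\pi^{t,y}$. Under the equivalent measure with density $\tilde Z_0(T)$, the process $X$ is a bounded local martingale on $[t,T)$. It therefore converges at $T$ and has finite quadratic variation. Since $X\ge B_1$, we get $\pi^{t,y}\in\Lambda$.

(ii) By Lemma 3.1(i) and (4.1), $XY$ and $G(\cdot,Y)$ are local martingales. Both are dominated by a multiple of $1+\sup_sY(s)$, so they are martingales. Let $y_1<Y(T)<y_2$ be continuity points of $\mathcal I$. For $s$ near $T$,
$$x(T-s,\log y_2)\le X(s)\le x(T-s,\log y_1).$$
Hence $\mathcal I(y_2)\le X(T)\le\mathcal I(y_1)$, which gives the stated bounds. Therefore $\hat U(X(T))=U^*(Y(T))+X(T)Y(T)$, and (4.7) follows.

(iii) Fix $T'<T$. For small $|h|$, the function $G(\cdot+h,\cdot)$ also solves the differential equation in (4.1). As $|G_y|\le B_2$, the process $G(s+h,Y(s))$ is a submartingale on $[t,T']$. Consequently
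$$h^{-1}\big(G(s+h,Y(s))-G(s,Y(s))\big)$$
is a submartingale for $h>0$ and a supermartingale for $h<0$. By (4.2) and (4.5), it is bounded by a multiple of $Y(s)$. Its limit $G_t(s,Y(s))=-N(s)$ is therefore a martingale.

(iv) On $[t,s]$ the function $\rho$ is bounded, by (4.3). So $\log Y$ is a scalar diffusion with bounded continuous coefficients whose diffusion coefficient is bounded away from zero. Such a diffusion has full support (Stroock and Varadhan 1972). The claim follows from Theorem 4.1(i). □

### Proof of Theorem 5.2

**(i)** Consider a path on which $X^*(T)$ lies in a gap. For $t$ near $T$, $X^*(t)$ stays in a compact subset of that gap. By (4.4),
$$\|\sigma'\pi^*(t)\|^2=a(R^*(t))\ge a\big(A^{-1}(c/(T-t))\big).$$
By Lemma 3.1(iv), $\int_0^T\|\pi^*\|^2dt=\infty$ on this path. Since $\pi^*\in\Lambda$, such paths form a null set. So (5.1) holds, and Theorem 5.1 applies.

**(ii)** Put $c=2B_2/B_1$. By (4.3) and Lemma 3.1(iv),
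$$\int_t^Ta(R^*)\,ds\le\Sigma(t):=\int_0^{T-t}a(A^{-1}(c/\tau))\,d\tau\to0\qquad(t\uparrow T).$$
The bound $\Sigma$ is deterministic, and the wealth equation gives
$$\mathbb E\big[|\log X^*(T)-\log X^*(t)|\,\big|\,\mathcal F_t\big]\le\Gamma\sqrt{T\Sigma(t)}+\tfrac12\Sigma(t)+\sqrt{\Sigma(t)}.$$
Take a non-empty open interval $O\subset\{U<\hat U\}$. By Lemma 4.2(iv), $X^*(t)$ lies in the middle third of $O$ with positive probability. For $t$ near $T$, the conditional Markov inequality then gives $Q(X^*(T)\in O)>0$. Hence
$$\mathbb E[U(X^*(T))]<\hat\Phi.\tag{A.8}$$
By Theorem 5.1, no pair satisfies $(\tilde B)$. By Theorem 4.3(ii), no admissible portfolio has expected utility $\hat\Phi$ under $U$.

*Unbounded $K$.* There is $e\ne0$ with $ke\in K$ for all $k\ge0$. We use the familiar device of gambling just before maturity. Follow $\pi^*$ up to $t<T$. If $X^*(t)$ lies in a component $(x_-,x_+)$ of $\{U<\hat U\}$, hold $ke$ until wealth reaches $x_\pm$. At all other times after $t$, hold cash. This portfolio is admissible.

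On the time scale $k^2(s-t)$, wealth during the gamble is a geometric Brownian motion with volatility $\|\sigma'e\|$ and drift $\mu'e/k$. The available time is $k^2(T-t)$. As $k\to\infty$, it exits before $T$ with probability tending to one. The exit law tends to the law on $\{x_-,x_+\}$ with mean $X^*(t)$.

The conditional expected utility thus tends to $\hat U(X^*(t))$. By bounded convergence, $\Phi\ge\mathbb E[\hat U(X^*(t))]$. Letting $t\uparrow T$ gives $\Phi=\hat\Phi$, and we have seen that this value is not attained.

*Bounded $K$.* Suppose $\Phi=\hat\Phi$, and let $\pi_n$ be a maximizing sequence for $U$. It is also maximizing for $\hat U$, so $V^{\pi_n}(t)\to X^*(t)$ in probability for $t<T$. As $K$ is bounded, $\mathbb E|V^{\pi_n}(T)-V^{\pi_n}(t)|\le C\sqrt{T-t}$ uniformly in $n$. Hence $V^{\pi_n}(T)\to X^*(T)$ in probability. Since $U$ is bounded and upper semi-continuous, $\hat\Phi\le\mathbb E[U(X^*(T))]$. This contradicts (A.8).

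**(iii)** Start $(X,Y,R)$ at $(0,y)$, with $y>0$ arbitrary. The non-negative martingale $N=XYf(R)$ has a.s. bounded paths, and each path of $XY$ is bounded away from zero. Since $f(\infty)=\infty$, we get $\sup_{t<T}R(t)<\infty$ a.s.

Fix $M>R(0)$. Let $\Xi$ equal $\log Y$ until $R$ reaches $M$, and let $d\Xi=-\theta(M)'dW$ afterwards. Then $\Xi$ has bounded drift, and its volatility lies between $\|\theta(M)\|>0$ and $\Gamma$.

Let $\xi$ be the increment of its martingale part over $[t,T]$, and put $\tau=T-t$. Given $\mathcal F_t$, $\xi$ has mean zero, second moment at least $c\tau$ and fourth moment at most $C\tau^2$. Hölder's inequality gives $\mathbb E[\xi^\pm\mid\mathcal F_t]\ge2c_1\sqrt\tau$. The Paley–Zygmund inequality then gives
$$Q(\pm\xi>c_1\sqrt\tau\mid\mathcal F_t)\ge c_2,$$
with constants $c_1,c_2>0$ independent of $t$.

The drift contributes only $O(\tau)$. So for small $\tau$, both $\{\Xi(T)>\Xi(t)\}$ and $\{\Xi(T)<\Xi(t)\}$ have conditional probability at least $c_2$. For any $q_0$, it follows that $Q(\Xi(T)=q_0\mid\mathcal F_t)\le1-c_2$. As $t\uparrow T$, Lévy's zero–one law gives $Q(\Xi(T)=q_0)=0$. Letting $M\to\infty$ shows that $Y(T)$ has no atoms.

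Since $\mathcal I$ has countably many jumps, Lemma 4.2(ii) now yields
$$X(T)=\mathcal I(Y(T))\quad\text{a.s.},\qquad H_{\lambda^{0,y}}(y)=x(T,\log y).\tag{A.9}$$
In particular (5.1) holds, and Theorem 5.1 settles $(\tilde A)$, $(\tilde B)$ and $(\tilde C)$.

By (A.9) and (2.1), $\lambda^*$ satisfies $(\tilde E)$. If $\lambda$ satisfies $(\tilde E)$ and $D=\mathcal I(y\tilde Z_\lambda(T))$, then for all $\nu\in\mathcal D$
$$\mathbb E[U^*(y\tilde Z_\nu(T))]\ge\mathbb E[U(D)]-yv_0=\mathbb E[U^*(y\tilde Z_\lambda(T))].$$
This is $(\tilde D)$. Finally, $(\tilde D)$ gives $\lambda=\lambda^{0,y}$ by Theorem 4.3(i), and (A.9) forces $y=y^*$.

**(iv)** Write $m=m(K)$. Here $\mathcal I=B_2$ on $(0,y_0)$, $\mathcal I=B_1$ on $[y_0,\infty)$, and
$$U^*(y)=U(B_2)-B_2y+(B_2-B_1)(y-y_0)^+.$$
The function $\Psi(\tau,y)=G(T-\tau,y)-U(B_2)+B_2y$ is non-negative and convex in $y$, with $\Psi_y=B_2-x$. Itô's formula and (4.1) with $\nu=0$ give $G(T-\tau,y)\le\mathbb E[U^*(y\tilde Z_0(\tau))]$. For $y_1<y_2<y_0$, therefore,
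$$(y_2-y_1)\big(B_2-x(\tau,\log y_1)\big)\le\Psi(\tau,y_2)\le(B_2-B_1)\,\mathbb E[(y_2\tilde Z_0(\tau)-y_0)^+]=o(\tau).$$
By (4.3) and the monotonicity of $x(\tau,\cdot)$, it follows that $R^*(t)\to0$ on $\{Y^*(T)<y_0\}$.

Suppose that $X^*(T)=B_1$ a.s. on $\{Y^*(T)=y_0\}$. Then the same holds on $\{Y^*(T)\ge y_0\}$. Thus $N=X^*Y^*f(R^*)$ satisfies $\lim_{t\uparrow T}N(t)\le mB_1Y^*(T)$ a.s. The martingale $N$ is dominated by $mB_2\sup_tY^*(t)$, and $Y^*$ is a supermartingale. Hence
$$X^*(t)f(R^*(t))\le mB_1\qquad\text{a.s., for every }t<T.$$

Fix a non-degenerate compact interval $\mathcal C$ in the gap $(B_1,B_2)$. For $0<t<T$, the event $\{X^*(t)\in\mathcal C\}$ has positive probability. On it, (4.4) gives $f(R^*(t))\ge f(A^{-1}(c/(T-t)))$, and this bound tends to $m$ as $t\uparrow T$. So $\min\mathcal C\le B_1$, a contradiction. This proves the first assertion.

It follows that $H_{\lambda^*}(y^*)<\mathbb E[X^*(T)\tilde Z_{\lambda^*}(T)]=v_0$. If some $y$ solved $H_{\lambda^*}(y)=v_0$, then Lemma 2.2 and (5.2) with $\nu=\lambda^*$ would force $y=y^*$. So there is no such $y$. □
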